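\documentclass[11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Continuity Threshold for the Forward-Backward-Forward Differential Equation and Its Versions with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward-forward (FBF) differential equation for variational inequalities is well posed when the operator is Lipschitz continuous. Zhang and Liu asked whether uniform continuity suffices. We show that it does not, and we find the exact threshold. For a concave modulus $\omega$, the equation is well posed for all operators of modulus $O(\omega)$ if and only if $\int_0^1 r\,\omega(r)^{-2}dr=\infty$. When the integral converges, there is a strongly convex function on $\ell^2$ whose gradient has this modulus and for which a dense set of initial points admits no local solution, for any step size that is bounded and bounded away from zero. Uniqueness then fails already in the plane. If the operator is evaluated at an average of the past, with a kernel of order $\beta\ge1$, the threshold becomes $\int_0^1(r/\omega(r))^{2/\beta}dr/r=\infty$. The averaging step of golden ratio algorithms gives $\beta=2$, which is Osgood's condition. A kernel gives unique solvability for all uniformly continuous operators if and only if it contains a delay. With adaptive steps, every trajectory of these systems converges weakly to a solution when the operator is uniformly continuous and monotone and a solution exists. The same holds for uniformly continuous quasimonotone operators that have a Minty solution, a weakly sequentially lower semicontinuous norm and a discrete set of non-Minty zeros.
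\end{abstract}

\noindent\textbf{Keywords:} Forward-backward-forward dynamical system; Variational inequality; Uniform continuity; Osgood condition; Golden ratio technique.\\[1mm]
\textbf{2020 Mathematics Subject Classification:} 34G20; 45D05; 47J20; 65K15.

\section{Introduction}

Variational inequalities give a common form to constrained minimization, saddle point problems and equilibrium models. Let $\Hs$ be a real Hilbert space, $K\subset\Hs$ a nonempty closed convex set and $F:\Hs\to\Hs$ a continuous operator. The problem $VI(F,K)$ is to
\begin{equation}
\text{find } x^*\in K \text{ such that } \ip{F(x^*)}{y-x^*}\ge0\quad\forall y\in K .
\end{equation}
We write $\Omega$ for its solution set and $\Omega_D=\{p\in K:\ip{F(y)}{y-p}\ge0\ \forall y\in K\}$ for the set of Minty solutions. One has $\Omega_D\subset\Omega$, with equality when $F$ is monotone.

The standard explicit algorithms are the extragradient method \cite{Kor} and Tseng's FBF method \cite{Tseng}. The latter iterates the map $T_\lambda$ given by
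\begin{equation}
Y_\lambda(w)=P_K(w-\lambda F(w)),\qquad
T_\lambda(w)=Y_\lambda(w)+\lambda\big[F(w)-F(Y_\lambda(w))\big].
\end{equation}
In discrete time, Lipschitz continuity of $F$ can be avoided by a line search \cite{IS,Tseng}. There are also rules without line search, for locally Lipschitz monotone operators \cite{Mal,OTL} and, under a growth condition, for uniformly continuous quasimonotone operators \cite{ZL}.

The continuous counterpart of Tseng's method is
\begin{equation}\label{fbf}
\dot x(t)+x(t)=T_\lambda(x(t)),\qquad x(0)=x^0 .
\end{equation}
It was introduced by Banert and Bo\c t \cite{BB} and studied for pseudomonotone operators by Bo\c t, Csetnek and Vuong \cite{BCV}. Zhang and Liu \cite{ZL} treated quasimonotone operators, following the discrete results of \cite{LY,WLY}. All three papers on \eqref{fbf} obtain the trajectory from the Cauchy--Lipschitz theorem. The first open question of \cite[Section 6]{ZL} is whether existence and uniqueness survive under uniform continuity, and what happens in infinite dimensions.\footnote{The question is worded there for the ``discrete dynamical system''. Only the differential equation raises an issue of existence, and we read the question accordingly.}

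Classical results point in both directions. The equation $\dot x=-F(x)$ is well posed for every continuous monotone $F$ \cite{Bre}, and so are some implicit corrections of it \cite{AS}. On the other hand, Peano's theorem fails in infinite dimensions \cite{Die,God}, and Osgood's condition $\int_0^1dr/\omega(r)=\infty$ is sharp for general vector fields of modulus $\omega$ \cite{Shk}. These counterexamples do not have the form \eqref{fbf} with $F$ monotone. We will see that monotonicity does not help at all, and that even Osgood's condition is too weak for \eqref{fbf}.

The answer changes when $T_\lambda$ is evaluated at an average of the past. In a Hilbert space, the golden ratio algorithm of \cite{ZL}, whose averaging step comes from \cite{Mal}, reads
\[
w_j-w_{j-1}=(\psi-1)(x_j-w_j),\qquad x_{j+1}-x_j=\gamma\big(T_{\lambda_j}(w_j)-x_j\big),
\]
with parameters $\psi>1$ and $\gamma\in(0,1)$. For $\psi=1+a\gamma$ it is an Euler scheme for
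\begin{equation}\label{gold}
\dot w=a(x-w),\qquad \dot x+x=T_\lambda(w),\qquad x(0)=w(0)=x^0 .
\end{equation}
One may also use a delay $\delta>0$:
\begin{equation}\label{delay}
w(t)=x(t-\delta),\qquad \dot x+x=T_\lambda(w),\qquad x=x^0\text{ on }[-\delta,0].
\end{equation}
Solving the linear parts turns each of these three systems into an equation
\begin{equation}\label{V}
w(t)=x^0+\int_0^tk(t-s)\big[T_{\lambda(s)}(w(s))-x^0\big]\,ds
\end{equation}
with a probability density $k$. For \eqref{fbf}, $w=x$ and $k(t)=e^{-t}$. For \eqref{gold}, $k$ is the convolution of $e^{-t}$ and $ae^{-at}$, so $k(t)\sim at$ as $t\to0$. For \eqref{delay}, $k(t)=e^{-(t-\delta)}\mathbf 1_{t>\delta}$. Our contributions are the following.

\medskip
$\bullet$ If $k(t)\asymp t^{\beta-1}$ near $0$ with $\beta\ge1$, then \eqref{V} is well posed for all operators of modulus $O(\omega)$ exactly when
\begin{equation}\label{I}
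I_\beta(\omega):=\int_0^1\Big(\frac r{\omega(r)}\Big)^{2/\beta}\frac{dr}r=\infty
\end{equation}
(Corollary \ref{cor:iff}). For $\omega(r)\asymp r\log^\alpha(1/r)$ this means $\alpha\le1/2$ for \eqref{fbf} and $\alpha\le1$ for \eqref{gold}. No H\"older class with exponent below one satisfies \eqref{I}.

\medskip
$\bullet$ When $I_\beta(\omega)<\infty$, the failure occurs for unconstrained minimization of a strongly convex function. In $\ell^2$ no local solution starts from a dense set of points, whatever step size is used, provided it is bounded and bounded away from zero (Theorem \ref{thm:nonex}). In $\R^2$ uniqueness fails (Theorem \ref{thm:nonuniq}).

\medskip
$\bullet$ Equation \eqref{V} is uniquely solvable for all uniformly continuous operators exactly when $k$ vanishes near $0$ (Corollary \ref{cor:delay}). With adaptive steps, its solutions converge weakly for solvable monotone problems with uniformly continuous $F$. They also do so under the quasimonotone hypotheses of \cite{ZL}, with uniform continuity in place of Lipschitz continuity (Theorem \ref{thm:conv}).

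\medskip
Section \ref{s2} collects definitions and three lemmas. Section \ref{s3} proves well-posedness, Section \ref{s4} constructs the counterexamples, and Section \ref{s5} studies the asymptotic behavior.

\section{Preliminaries}\label{s2}

The operator $F$ is \textbf{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\Hs$. It is \textbf{quasimonotone} if $\ip{F(x)}{y-x}>0$ implies $\ip{F(y)}{y-x}\ge0$ for all $x,y\in\Hs$.

\begin{definition}
A \textbf{modulus} is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. A map $F$ on $\Hs$ is \textbf{$\omega$-continuous} if $\|F(x)-F(y)\|\le M\omega(\|x-y\|)$ for some constant $M\ge1$ and all $x,y$. We write $\ell(r)=\omega(r)/r$.
\end{definition}

By concavity, $\ell$ is nonincreasing, $\omega(r)-r$ is nondecreasing, and
\[
\min\{1,a\}\,\omega(r)\le\omega(ar)\le\max\{1,a\}\,\omega(r)\qquad(a>0).
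\]
Every uniformly continuous map on $\Hs$ is $\omega$-continuous for some modulus, and so has at most linear growth.

\begin{definition}
A \textbf{kernel} is a bounded probability density $k$ on $(0,\infty)$ with finite mean. We put $\kappa(t)=\int_0^tk$. The kernel has \textbf{order} $\beta\ge1$ if, for some $b\ge1$,
\[
b^{-1}t^{\beta-1}\le k(t)\le b\,t^{\beta-1}\qquad(0<t\le1).
\]
It \textbf{has a delay} if $\kappa(\delta)=0$ for some $\delta>0$.
\end{definition}

For a kernel of order $\beta$ we may enlarge $b$ so that the upper bound holds for all $t>0$. We write $(k*u)(t)=\int_0^tk(t-s)u(s)\,ds$. A \textbf{solution} of \eqref{V} is a continuous function satisfying it on an interval $[0,t_*]$ with $t_*>0$. It is \textbf{global} if it is defined on $[0,\infty)$. The step size is either a measurable function of time or has the form $\lambda(t)=\Lambda(w(t))$ for a \textbf{step rule} $\Lambda:\Hs\to[0,\infty)$.

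The residual $\rho(w)=\|w-Y_1(w)\|$ vanishes exactly on $\Omega$. It satisfies the standard inequalities
\begin{equation}\label{res}
\lambda\rho(w)\le\|w-Y_\lambda(w)\|\le\rho(w)\qquad(w\in\Hs,\ 0\le\lambda\le1).
\end{equation}
Indeed, for $\lambda>0$ put $d_\lambda=w-Y_\lambda(w)$. Monotonicity of the normal cone gives $\ip{d_1-d_\lambda/\lambda}{d_1-d_\lambda}\le0$. Hence $(\|d_1\|-\|d_\lambda\|/\lambda)(\|d_1\|-\|d_\lambda\|)\le0$, which is \eqref{res}. The case $\lambda=0$ is clear.

Fix $\mu\in(0,1)$. The usual condition on the step is
\begin{equation}\label{step}
\lambda\|F(w)-F(Y_\lambda(w))\|\le\mu\|w-Y_\lambda(w)\| .
\end{equation}

\begin{lemma}\label{lem:step}
Let $F$ be $\omega$-continuous with constant $M$, and put
\[
\Lambda_\omega(w)=\omega^{-1}\big(\mu\min\{1,\rho(w)\}/M\big).
\]
Then $\Lambda_\omega$ is $\omega$-continuous, takes values in $[0,1)$ and vanishes only on $\Omega$. Every $\lambda\in[0,\Lambda_\omega(w)]$ satisfies \eqref{step}. The Armijo rule $\Lambda_A(w)$, defined as the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ satisfying \eqref{step}, is well defined and Borel, and $\Lambda_A\ge\Lambda_\omega/2$.
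\end{lemma}

\begin{proof}
The function $\omega^{-1}$ is convex on $[0,\infty)$, hence Lipschitz on $[0,1]$, and $\rho$ is $\omega$-continuous. This gives the first assertions. Let $0<\lambda\le\Lambda_\omega(w)$, $\rho=\rho(w)$ and $d=\|w-Y_\lambda(w)\|$. Then $M\omega(\lambda\rho)\le M\max\{1,\rho\}\,\omega(\lambda)\le\mu\rho$. Since $d\ge\lambda\rho$ and $\ell$ is nonincreasing,
\[
\lambda M\omega(d)\le\lambda M\ell(\lambda\rho)\,d\le\mu d .
\]
This proves \eqref{step}. If $\rho(w)=0$, then $\lambda=1$ satisfies \eqref{step}. The claims on $\Lambda_A$ follow, because \eqref{step} is a closed condition on $w$ for each $\lambda$.
\end{proof}

The next lemma is a stability form of the uniqueness criterion of Gripenberg \cite{Gri} and Mydlarczyk \cite{Myd}. We include a proof.

\begin{lemma}\label{lem:osg}
Let $k$ have order $\beta$, let $g$ be a modulus, and put $L(r)=g(r)/r$. Suppose that $\int_0^1L(r)^{-1/\beta}dr/r=\infty$. For all $t_*,\eta>0$ there is $\varepsilon>0$ such that every continuous $u\ge0$ with $u\le\varepsilon+k*g(u)$ on $[0,t_*]$ satisfies $u\le\eta$ there.
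\end{lemma}

\begin{proof}
For $A>0$ define $\varphi$ on $[0,t_*]$ by $\int_{\varphi(t)}^\eta L(r)^{-1/\beta}dr/r=A(t_*-t)$. Since the integral diverges at $0$, $\varphi$ is positive and increasing. Its logarithmic derivative $p=AL(\varphi)^{1/\beta}$ is nonincreasing.

Fix $t$, and for $s<t$ put $h=\log(\varphi(t)/\varphi(s))$. Then $t-s\le h/p(t)$. Also $p(s)\le e^{h/\beta}p(t)$, because $g$ is increasing. Therefore
\[
(t-s)^{\beta-1}g(\varphi(s))
=A^{-\beta}\varphi(t)e^{-h}\big((t-s)p(s)\big)^{\beta-1}p(s)
\le A^{-\beta}\varphi(t)\,h^{\beta-1}e^{-h/\beta}p(s).
\]
As $dh=-p(s)\,ds$, integration gives $k*g(\varphi)\le b\beta^\beta\Gamma(\beta)A^{-\beta}\varphi$. Choose $A$ so that this is at most $\varphi/2$, and take $\varepsilon<\varphi(0)/2$. At a first time with $u(t)=\varphi(t)$ we would have $u(t)\le\varepsilon+\varphi(t)/2<\varphi(t)$. Hence $u<\varphi\le\eta$.
\end{proof}

If $\theta\ge0$ is bounded and measurable, the Neumann series shows that $v=\phi+k*(\theta v)$ has a unique bounded solution on a bounded interval for each bounded measurable $\phi$. Bounded subsolutions lie below it and bounded supersolutions lie above it. We call this \emph{linear comparison}.

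\begin{lemma}\label{lem:lin}
Let $k$ have order $\beta$, and let $t_*\le1$ with $\kappa(t_*)\le\frac12$. Let $\theta:[0,t_*]\to[1,\Theta]$ be measurable, and let $v=(1-\kappa)v_0+k*(\theta v)$ with $v_0>0$. Then $v>0$, and there are $c,C>0$, depending only on $k$, such that for $0\le s\le t\le t_*$:
\begin{itemize}
\item[(i)] $v(t)\ge c\,v(s)$;
\item[(ii)] if $\theta\ge A$ on $[s,t]$, then $v(t)\ge c\,v(s)\exp\big(cA^{1/\beta}(t-s)\big)$;
\item[(iii)] $v(t)\le2v_0\exp(C\Theta^{1/\beta}t)$.
\end{itemize}
\end{lemma}

\begin{proof}
Positivity follows from linear comparison. For $r<s$ we have $k(t-r)\ge b^{-2}k(s-r)$, and $1-\kappa(t)\ge\frac12$. This gives (i) with $c_0=\min\{\frac12,b^{-2}\}$.

If $[a,a+h]\subset[s,t]$, then (i) yields
\[
v(a+h)\ge A\kappa(h)c_0v(a)\ge\frac{c_0Ah^\beta}{b\beta}\,v(a).
\]
For $h=(eb\beta/(c_0A))^{1/\beta}$ the factor equals $e$. Thus $v(t)\ge c_0e^{\lfloor(t-s)/h\rfloor}v(s)$, which gives (ii).

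For (iii), choose $p$ with $\Theta b\Gamma(\beta)p^{-\beta}=\frac12$. Then $N=\sup_te^{-pt}v(t)$ satisfies $N\le v_0+N/2$.
\end{proof}

\section{Well-Posedness of the Forward-Backward-Forward System}\label{s3}

No monotonicity is needed in this section.

\begin{theorem}\label{thm:wp}
Let $k$ be a kernel, $F$ an $\omega$-continuous operator, $\Lambda$ a bounded step rule and $x^0\in\Hs$.
\begin{itemize}
\item[(i)] If $k$ has a delay and $\Lambda$ is Borel, then \eqref{V} has a unique global solution.
\item[(ii)] If $\dim\Hs<\infty$ and $\Lambda$ is continuous, then \eqref{V} has a global solution.
\item[(iii)] If $k$ has order $\beta$, $I_\beta(\omega)=\infty$ and $\Lambda$ is $\omega$-continuous, then \eqref{V} has a unique global solution. It depends continuously on $x^0$, uniformly on bounded time intervals.
\end{itemize}
In (iii) one may take a constant rule or $\Lambda_\omega$.
\end{theorem}

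\begin{proof}
Put $G(w)=T_{\Lambda(w)}(w)$, so that $\|G(w)\|\le C(1+\|w\|)$. For continuous $w(\cdot)$, the function $G(w(\cdot))$ is Borel with separable range, hence locally Bochner integrable.

(i) If $\kappa(\delta)=0$, the right side of \eqref{V} at time $t$ involves $w$ only on $[0,t-\delta]$. So $w$ is determined successively on intervals of length $\delta$. It is continuous because translation is continuous in $L^1$.

For (ii) and (iii) we use Tonelli's approximation. Let $w_j$ solve \eqref{V} with $k$ replaced by $k_j=k\mathbf 1_{[1/j,\infty)}$. The argument for (i) shows that it exists. Fix $t_*$. By Gronwall's lemma, the $w_j$ and all solutions of \eqref{V} are bounded on $[0,t_*]$, uniformly in $j$ and for $x^0$ in a bounded set. Hence $w_j$ satisfies \eqref{V} up to an error $O(1/j)$. The $w_j$ are equicontinuous, since $k_j\to k$ in $L^1$.

(ii) The Arzel\`a--Ascoli theorem and a diagonal argument give a locally uniform limit of a subsequence, and this limit solves \eqref{V}.

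(iii) Let $w,w'$ lie in a bounded set and put $r=\|w-w'\|$. The difference of the vectors $\Lambda F$ at $w$ and $w'$ has norm at most $C\omega(r)$. The same is then true of the two projected points. Applying $F$ once more gives
\[
\|G(w)-G(w')\|\le g(r):=C\,\omega(\omega(r)),\qquad C\ge1 .
\]
The function $g$ is a modulus, and $g(r)/r=C\ell(\omega(r))\ell(r)\le C\ell(r)^2$. Since $I_\beta(\omega)=\infty$, Lemma \ref{lem:osg} applies to $g$.

Taking $u=\|w_i-w_j\|$ in that lemma shows that $(w_j)$ is uniformly Cauchy on $[0,t_*]$. Its limit solves \eqref{V}. Taking for $u$ the distance between two solutions gives uniqueness and continuous dependence.
\end{proof}

\section{Failure of Existence and Uniqueness Beyond the Threshold}\label{s4}

In this section $K$ is the whole space, so that
\begin{equation}\label{unc}
T_\lambda(w)=w-\lambda F\big(w-\lambda F(w)\big).
\end{equation}

Suppose that $I_\beta(\omega)<\infty$. Then $\ell(r)\to\infty$ as $r\to0$, and we can define
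\[
q=4^{1/\beta},\qquad \sigma_m=\max\{r\in(0,1]:\ell(r)\ge2^m\}\quad(m\ge1).
\]
The sequence $(\sigma_m)$ is nonincreasing. If $\sigma_m<r\le1$, then $2^m>\ell(r)$. Consequently
\begin{equation}\label{sum}
\sum_{m\ge1}q^{-m}\log\frac1{\sigma_m}
=\int_0^1\sum_{m:\,\sigma_m<r}q^{-m}\,\frac{dr}r\le C\,I_\beta(\omega)<\infty .
\end{equation}

\subsection{Nonexistence in $\ell^2$}

Let $Q_m$ be the orthogonal projection of $\ell^2$ onto the coordinates $n\ge m$, and put $S_m(x)=\|Q_mx\|$. Let $R_m=2^{-m^2}\sigma_m$, and let $B_m$ be the closed ball of radius $R_m$ about $0$. Define
\begin{equation}\label{F}
f(x)=\frac12\|x\|^2+\sum_{m\ge1}2^m\int_0^{S_m(x)}\min\{s,R_m\}\,ds,
\qquad
F(x)=x+\sum_{m\ge1}2^mP_{B_m}(Q_mx).
\end{equation}

\begin{lemma}\label{lem:F}
The function $f$ is strongly convex with minimizer $0$. Its gradient is $F$, and $\|F(x)-F(x')\|\le6\,\omega(\|x-x'\|)$.
\end{lemma}

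\begin{proof}
The $m$-th integral is a convex function of $x$ with gradient $P_{B_m}(Q_mx)$. The series of gradients converges uniformly, since $\sum2^mR_m<\infty$. This proves the first assertions.

Let $r=\|x-x'\|>0$. The $m$-th term of $F$ changes by at most $2^m\min\{r,2R_m\}$. The indices with $\sigma_m\ge r$ satisfy $2^m\le\ell(r)$, so together they contribute at most $2\omega(r)$. The others contribute at most $\sum_{m\ge1}2^{m+1-m^2}r\le3r$. The identity contributes $r$.
\end{proof}

Put
\[
r_m=4^{-m}R_m,\qquad
\tau_m=q^{-m}\log\frac1{r_m},\qquad
D_m=\sum_{j\ge m}\tau_j,\qquad
\varepsilon_m=\exp\big(-q^m\sqrt{D_m}\big).
\]
By \eqref{sum}, $D_m$ is finite and tends to $0$. Moreover,
\begin{equation}\label{qD}
q^mD_m\ge\log(1/r_m)\ge m .
\end{equation}
Hence $\varepsilon_m\le r_m^{1/\sqrt{D_m}}\le r_m^2$ for large $m$. Since $r_{m+1}\le r_m/4$, it follows that $\sum_{n\ge m}\varepsilon_n<r_m$ for large $m$. The set
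\[
\mathcal D=\{x\in\ell^2:\ x_n=\varepsilon_n\text{ for all large }n\}
\]
is therefore a dense subset of $\ell^2$.

\begin{theorem}\label{thm:nonex}
Let $k$ have order $\beta$, let $I_\beta(\omega)<\infty$, and let $F$ be given by \eqref{F}. Let $x^0\in\mathcal D$, $t_*>0$ and $0<\lambda_0\le\lambda_1<\infty$. Then there is no measurable $\lambda:[0,t_*]\to[\lambda_0,\lambda_1]$ for which \eqref{V} has a solution on $[0,t_*]$.
\end{theorem}

The mechanism descends from Dieudonn\'e's example \cite{Die}: arbitrarily distant coordinates are amplified to a fixed size in bounded time. Here the $m$-th term of \eqref{F} acts once at $w$ and once at $Y_\lambda(w)$, so it amplifies a small tail $Q_mw$ with a coefficient of order $4^m$. The main point is that the tail beyond $m$ always overtakes the $m$-th coordinate.

\begin{proof}
Suppose that $w=(w_n)_{n\ge1}$ is a solution, and put $y=w-\lambda F(w)$. The constants $c,C>0$ may change from line to line, but they do not depend on $m$, $n$ or $t$.

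\medskip\noindent\textbf{Step 1: the coordinate equations.}
The operator acts coordinatewise as $F(x)_n=a_n(x)x_n$, where
\[
a_n(x)=1+\sum_{m=1}^n2^m\min\Big\{1,\frac{R_m}{S_m(x)}\Big\}
\]
and the minimum is $1$ if $S_m(x)=0$. The functions $a_n$ are continuous, nondecreasing in $n$, and less than $2^{n+1}$. By \eqref{unc},
\begin{equation}\label{coord}
w_n=(1-\kappa)x^0_n+k*(\theta_nw_n),\qquad
\theta_n=1+\lambda a_n(y)\big(\lambda a_n(w)-1\big).
\end{equation}

Choose $m_0$ so large that, for all $m\ge m_0$,
\[
x^0_m=\varepsilon_m,\qquad S_m(x^0)<r_m,\qquad \lambda_02^m\ge2,\qquad 4^{-m}+4\lambda_12^{-m}\le1 .
\]
Decrease $t_*$ so that $t_*\le1$, $\kappa(t_*)\le\frac12$ and $S_{m_0}(w(t))\le r_{m_0}$ on $[0,t_*]$.

Let $m\ge m_0$, and consider a time at which $S_m(w)\le r_m$. We have
\[
\sum_{j>m}2^jR_j\le R_m\sum_{j>m}2^{j-j^2+m^2}\le2^{1-m}R_m .
\]
Therefore $\|Q_mF(w)\|\le2^{m+1}r_m+2^{1-m}R_m=4\cdot2^{-m}R_m$, and so
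\[
S_m(y)\le(4^{-m}+4\lambda_12^{-m})R_m\le R_m .
\]
Thus both $a_n(w)$ and $a_n(y)$ are at least $2^m$ for $n\ge m$. We conclude that
\begin{equation}\label{low}
S_m(w(t))\le r_m\quad\Longrightarrow\quad\theta_n(t)\ge\tfrac12\lambda_0^24^m\quad\text{for all }n\ge m .
\end{equation}
The case $m=m_0$ shows that $\lambda a_n(w)\ge2$ on all of $[0,t_*]$ for $n\ge m_0$. Hence
\begin{equation}\label{mono}
1\le\theta_n\le\theta_{n+1},\qquad \theta_n\le C4^n\qquad\text{on }[0,t_*],\quad n\ge m_0 .
\end{equation}
So Lemma \ref{lem:lin} applies to each $w_n$ with $n\ge m_0$. In particular, these coordinates are positive.

\medskip\noindent\textbf{Step 2: each tail reaches its threshold early.}
For $m\ge m_0$, let $t_m$ be the largest $t\le t_*$ such that $S_m(w)\le r_m$ on $[0,t]$. By \eqref{low} and Lemma \ref{lem:lin}(ii),
\[
1\ge w_m(t_m)\ge c\,\varepsilon_m\exp(cq^mt_m).
\]
Thus $t_m\le C(q^{-m}+\sqrt{D_m})\to0$. For large $m$ we then have $t_m<t_*$, and so $S_m(w(t_m))=r_m$.

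Suppose that $m$ is large and $t_m>t_{m+1}$. Apply Lemma \ref{lem:lin}(ii) on $[t_{m+1},t_m]$ to each $w_n$ with $n>m$, using \eqref{low} at level $m$. Taking the $\ell^2$ norm over these $n$ gives
\[
1\ge S_{m+1}(w(t_m))\ge c\,r_{m+1}\exp\big(cq^m(t_m-t_{m+1})\big).
\]
Hence $t_m\le t_{m+1}+C\tau_{m+1}$, and this also holds when $t_m\le t_{m+1}$. Summing these inequalities and using $t_n\to0$, we obtain
\begin{equation}\label{arr}
t_m\le CD_{m+1}\qquad\text{for all large }m .
\end{equation}

\medskip\noindent\textbf{Step 3: the tail dominates each coordinate.}
Fix a large $m$, and put $s_0=t_{m+1}$ and $s_1=s_0+q^{-m}$. By \eqref{qD} and \eqref{arr}, $s_1\le CD_m<t_*$. Lemma \ref{lem:lin}(iii) and \eqref{mono} give
\[
\max_{[0,s_1]}w_m\le\delta_m:=2\varepsilon_m\exp(Cq^mD_m).
\]
Let $t\in[s_1,t_*]$. Splitting the integral in \eqref{coord} at $s_1$, we get
\[
w_m(t)\le C4^m\delta_m+\int_{s_1}^tk(t-s)\theta_m(s)w_m(s)\,ds .
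\]
Now let $n>m$. We have $w_n\ge c\,w_n(s_0)$ on $[s_0,s_1]$ by Lemma \ref{lem:lin}(i). Also
\[
\int_{s_0}^{s_1}k(t-s)\,ds\ge\frac{(s_1-s_0)^\beta}{b\beta}=\frac{4^{-m}}{b\beta}.
\]
Since $\theta_n\ge\theta_m\ge1$, equation \eqref{coord} yields
\[
w_n(t)\ge c\,4^{-m}w_n(s_0)+\int_{s_1}^tk(t-s)\theta_m(s)w_n(s)\,ds .
\]

Let $u>0$ solve $u(t)=1+\int_{s_1}^tk(t-s)\theta_m(s)u(s)\,ds$ on $[s_1,t_*]$. Linear comparison gives
\[
w_m\le C4^m\delta_mu,\qquad w_n\ge c\,4^{-m}w_n(s_0)\,u\quad(n>m).
\]
Take the $\ell^2$ norm of the second inequality and recall that $S_{m+1}(w(s_0))=r_{m+1}$. We obtain
\[
w_m(t_*)\le\frac{C16^m\delta_m}{r_{m+1}}\,S_{m+1}(w(t_*)).
\]
By \eqref{qD}, both $m$ and $\log(1/r_{m+1})$ are at most $q^{m+1}D_m$. So the factor on the right is at most $\exp\big(Cq^mD_m-q^m\sqrt{D_m}\big)$. Since $D_m\to0$, this is at most $\exp(-q^mD_m)\le e^{-m}$ for large $m$.

\medskip\noindent\textbf{Step 4: contradiction.}
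At the point $w(t_*)$, Step 3 shows that $S_m^2\le(1+e^{-2m})S_{m+1}^2$ for all large $m$. The product of these factors converges. Thus, for a fixed large $m$, we have $S_m^2\le CS_N^2$ for all $N>m$. But $S_N\to0$ because $w(t_*)\in\ell^2$. Hence $S_m(w(t_*))=0$, which contradicts $w_m(t_*)>0$.
\end{proof}

\begin{remark}
No point of $\mathcal D$ is a solution of the variational inequality. The theorem therefore covers every Borel step rule that is locally bounded, and locally bounded away from zero, outside $\Omega$. This includes constant steps, $\Lambda_\omega$ and $\Lambda_A$, so enforcing \eqref{step} does not restore existence.

The theorem also says something about the discrete method. Take $\beta=1$, a constant $\lambda$ and a starting point in $\mathcal D$. Interpolate the iterates $x_{j+1}=x_j+\gamma(T_\lambda(x_j)-x_j)$ linearly at the times $j\gamma$. As $\gamma\to0$, no subsequence converges uniformly on any interval $[0,t_*]$, since its limit would solve \eqref{fbf}.
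\end{remark}

\begin{remark}
The operator \eqref{F} satisfies hypotheses (C1)--(C4) of \cite{ZL}, except that it is $\omega$-continuous rather than Lipschitz. It is strongly monotone, its only zero is $0$, and $\Omega_D=\{0\}$. It remains to check that $\|F\|$ is weakly sequentially lower semicontinuous.

With $S_0(x)=\|x\|$ and $R_0=\infty$, the number $\|F(x)\|^2$ is a series, with positive coefficients, of the terms
\[
\min\{S_m,R_m\}\,\min\{S_j,R_j\}\,S_j/S_m\qquad(0\le m\le j),
\]
read as $0$ when $S_m=0$. Let $x^i\rightharpoonup x$, and pass to a subsequence with $\|x^i\|^2\to\|x\|^2+e$, where $e\ge0$. Then $S_m(x^i)^2\to S_m(x)^2+e$ for every $m$. The limit of each term is nondecreasing in $e$, because $S_j\le S_m$. Fatou's lemma completes the argument.
\end{remark}

\subsection{Nonuniqueness in the plane}

For a modulus $\omega$, put $F_\omega(s,\xi)=(s,\operatorname{sgn}(\xi)\,\omega(|\xi|))$. This is the gradient of a strongly convex function on $\R^2$, and it is $\omega$-continuous.

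\begin{theorem}\label{thm:nonuniq}
Let $x^0=(1,0)$, and let $\Lambda$ be a bounded continuous step rule with $\Lambda(x^0)>0$. Equation \eqref{V} with $F=F_\omega$ has at least two global solutions in each of the following cases:
\begin{itemize}
\item[(i)] $k$ has order $\beta$ and $I_\beta(\omega)<\infty$;
\item[(ii)] $k$ is any kernel without a delay, and $\omega$ is a suitable modulus depending only on $k$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that in both cases $\ell(r)\to\infty$ as $r\to0$, and that for every $c>0$ there are $d_j\downarrow0$ and $h_j>0$ with
\begin{equation}\label{E}
\sum_jh_j<\infty,\qquad c\,\kappa(h_j)\,\omega(\omega(d_{j+1}))\ge d_j\quad\text{for all large }j .
\end{equation}

\medskip\noindent\textbf{Case (i).}
We already know that $\ell(r)\to\infty$. Put $L(r)=\omega(\omega(r))/r\ge1$ and $d_j=2^{-j}$ for $j\ge1$. If $r\le2^{-m}\sigma_m$, then $\omega(\omega(r))\ge\omega(2^mr)\ge4^mr$. So at most $m+\log_2(1/\sigma_m)$ indices $j$ have $L(d_j)<4^m$. By \eqref{sum},
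\[
\sum_jL(d_j)^{-1/\beta}\le\sum_{m\ge0}q^{-m}\big(m+1+\log_2(1/\sigma_{m+1})\big)<\infty .
\]
Since $\kappa(h)\ge h^\beta/(b\beta)$ for $h\le1$, the choice $h_j=\big(2b\beta/(cL(d_{j+1}))\big)^{1/\beta}$ gives \eqref{E}.

\medskip\noindent\textbf{Case (ii).}
Take $h_j=2^{-j}$, $d_j=4^{-j}\kappa(h_j)>0$, and
\[
\omega(r)=r+\sum_{j\ge1}2^{-j}\min\{1,r/d_{j+1}\}.
\]
Then $\omega(\omega(d_{j+1}))\ge\omega(d_{j+1})\ge2^{-j}$. This gives both \eqref{E} and $\ell(r)\to\infty$.

\medskip
We now construct the two solutions. The axis $\xi=0$ is invariant under $T_\lambda$. Theorem \ref{thm:wp}(ii), applied on this axis, gives a global solution with $\xi\equiv0$.

Choose $\lambda_0\in(0,1]$ and a ball $U$ about $x^0$ on which $\Lambda\ge\lambda_0$ and $\lambda_0\omega(|\xi|)\ge2|\xi|$. For $(s,\xi)\in U$ with $\xi\ge0$ and $\lambda=\Lambda(s,\xi)$, the second component of $T_\lambda(s,\xi)$ is
\[
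\xi+\lambda\omega\big(\lambda\omega(\xi)-\xi\big)\ge c\,\omega(\omega(\xi)),\qquad c=\lambda_0^2/2 .
\]
For small $\varepsilon>0$, take a global solution starting at $(1,\varepsilon)$, and let $\xi_\varepsilon$ be its second component. These solutions are bounded and equicontinuous on bounded intervals. So they stay in $U$ on a common interval $[0,t_*]$, which we choose with $\kappa(t_*)\le\frac12$. As long as $\xi_\varepsilon\ge0$, equation \eqref{V} gives $\xi_\varepsilon\ge\varepsilon/2$. By continuity, this bound holds on all of $[0,t_*]$.

Suppose that $j$ is large and $\xi_\varepsilon\ge d_{j+1}$ on $[a,t_*]$. Keeping only the integral over $[t-h_j,t]$ and using \eqref{E}, we get $\xi_\varepsilon\ge d_j$ on $[a+h_j,t_*]$. Start from an index with $d_j\le\varepsilon/2$ and descend. For all $j$ beyond an index independent of $\varepsilon$, this gives
\[
\xi_\varepsilon\ge d_j\quad\text{on }\Big[\sum_{i\ge j}h_i,\ t_*\Big].
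\]
A locally uniform subsequential limit as $\varepsilon\to0$ is a global solution from $x^0$ with $\xi>0$ on $(0,t_*]$.
\end{proof}

Theorems \ref{thm:wp}, \ref{thm:nonex} and \ref{thm:nonuniq} immediately give the two characterizations announced in the introduction. In both, the step size is constant.

\begin{corollary}\label{cor:iff}
Let $k$ have order $\beta\ge1$ and let $\omega$ be a modulus. The following are equivalent.
\begin{itemize}
\item[(a)] $I_\beta(\omega)=\infty$.
\item[(b)] For all $\Hs$, $K$, $\lambda>0$, $x^0$ and $\omega$-continuous $F$, equation \eqref{V} has a unique global solution.
\item[(c)] Whenever $K=\Hs=\ell^2$ and $F$ is an $\omega$-continuous gradient of a strongly convex function, every $x^0$ admits a local solution for some $\lambda>0$.
\item[(d)] Whenever $K=\Hs=\R^2$ and $F$ is an $\omega$-continuous gradient of a strongly convex function, for every $x^0$ there is $\lambda>0$ with at most one global solution.
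\end{itemize}
Condition (a) reads $\int_0^1r\,\omega(r)^{-2}dr=\infty$ for \eqref{fbf}, and $\int_0^1\omega(r)^{-1}dr=\infty$ for \eqref{gold}.
\end{corollary}

\begin{corollary}\label{cor:delay}
Let $k$ be a kernel. Equation \eqref{V} has a unique global solution for all $\Hs$, $K$, $\lambda>0$, $x^0$ and uniformly continuous $F$ if and only if $k$ has a delay. The equivalence remains true if $F$ is restricted to gradients of strongly convex functions.
\end{corollary}

\section{Asymptotic Analysis Under Uniform Continuity}\label{s5}

We now show that, once a trajectory exists, neither memory nor the loss of Lipschitz continuity prevents convergence. We use the following conditions.

\medskip
\textbf{(C1)}: $\Omega_D\ne\emptyset$.

\textbf{(C2)}: $F$ is uniformly continuous on $\Hs$. We fix a modulus $\omega$ and a constant $M$ for it.

\textbf{(C3)}: $\|F(x)\|\le\liminf_j\|F(x_j)\|$ whenever $x_j\rightharpoonup x$.

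\textbf{(C4)}: The set $A=\{u\in K:F(u)=0\}\setminus\Omega_D$ is discrete in the norm topology.

\begin{theorem}\label{thm:conv}
Assume \textbf{(C1)} and \textbf{(C2)}, and let $k$ be any kernel. Let $w$ be a global solution of \eqref{V} with the step rule $\Lambda_\omega$ or $\Lambda_A$. Then $\rho(w(t))\to0$, and $\|w(t)-p\|$ converges for each $p\in\Omega_D$. Moreover, $w(t)$ converges weakly to a point of $\Omega$ if
\begin{itemize}
\item[(i)] $F$ is monotone, or
\item[(ii)] $F$ is quasimonotone and satisfies \textbf{(C3)} and \textbf{(C4)}.
\end{itemize}
\end{theorem}

\begin{proof}
For $t\ge0$ put $y(t)=Y_{\lambda(t)}(w(t))$ and $z(t)=T_{\lambda(t)}(w(t))$. For $t<0$ put $z(t)=x^0$. Then \eqref{V} says that $w(t)=\int_0^\infty k(s)z(t-s)\,ds$. Fix $p\in\Omega_D$, and put
\[
v=\|w-p\|^2,\qquad V=\|z-p\|^2,\qquad \overline V(t)=\int_0^\infty k(s)V(t-s)\,ds .
\]
The projection inequality $\ip{w-\lambda F(w)-y}{y-p}\ge0$ gives Tseng's estimate
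\[
V\le v-\|w-y\|^2+\lambda^2\|F(w)-F(y)\|^2-2\lambda\ip{F(y)}{y-p}.
\]
Using \eqref{step}, $p\in\Omega_D$ and Jensen's inequality, we obtain
\begin{equation}\label{fej}
V+(1-\mu^2)\|w-y\|^2\le v\le\overline V\qquad(t\ge0).
\end{equation}
In particular $(v-v(0))_+\le k*(v-v(0))_+$, so $v\le v(0)$ by linear comparison. Thus $w$ and $z$ are bounded. As $k\in L^1$, the function $w$ is uniformly continuous.

\medskip\noindent\textbf{Step 1: the residual tends to zero.}
Define
\[
E(t)=\int_0^\infty(1-\kappa(s))V(t-s)\,ds ,
\]
which is finite because $k$ has finite mean. By Fubini's theorem, $E$ is locally absolutely continuous with $E'=V-\overline V$. By \eqref{fej}, $E$ decreases to a limit and $\int_0^\infty\|w-y\|^2dt<\infty$.

Lemma \ref{lem:step} and \eqref{res} give $\|w-y\|\ge\frac12\Lambda_\omega(w)\rho(w)$. The right side is uniformly continuous in $t$ and square integrable, so it tends to $0$. Hence $\rho(w(t))\to0$. It follows that $\|z-w\|\le(1+\mu)\rho(w)\to0$, and so $V-v\to0$.

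\medskip\noindent\textbf{Step 2: the distance to $p$ converges.}
Every sequence $t_j\to\infty$ has a subsequence along which $v(t_j+\cdot)$ converges locally uniformly to a bounded continuous function $\tilde v$ on $\R$. Since $E$ converges, the integrals of $V-\overline V$ over intervals of any fixed length tend to $0$. Therefore
\[
\tilde v(t)=\int_0^\infty k(s)\tilde v(t-s)\,ds\qquad(t\in\R).
\]
The Choquet--Deny theorem \cite{CD} states that a bounded continuous solution of this equation has every point of the support of $k$ as a period. That support has positive measure, so $\tilde v$ is constant. Its value is $\lim E\big/\int_0^\infty(1-\kappa)$, whatever the subsequence. Hence $v$ converges.

Opial's argument now shows that at most one weak cluster point of $w$ lies in $\Omega_D$. Indeed, if $p$ and $p'$ are two such points, then $\ip{w(t)}{p-p'}$ converges, so $\ip p{p-p'}=\ip{p'}{p-p'}$.

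\medskip\noindent\textbf{Step 3: weak cluster points.}
Let $t_j\to\infty$ and $w(t_j)\rightharpoonup\bar x$, and put $u_j=Y_1(w(t_j))\in K$. By Step 1, $u_j\rightharpoonup\bar x$, so $\bar x\in K$. The projection inequality and the uniform continuity of $F$ give
\begin{equation}\label{lims}
\limsup_j\ip{F(u_j)}{u_j-u}\le0\qquad\forall u\in K .
\end{equation}

In case (i), monotonicity turns \eqref{lims} into $\ip{F(u)}{\bar x-u}\le0$ for all $u\in K$. So every weak cluster point lies in $\Omega_D$, and Step 2 gives weak convergence.

In case (ii) we use the alternative of Liu and Yang \cite{LY}. If $\bar x\notin\Omega_D$, there is $u\in K$ with $\ip{F(u)}{\bar x-u}>0$. By continuity there is $r>0$ such that $\ip{F(u')}{u_j-u'}>0$ for all large $j$ and all $u'$ with $\|u'-u\|\le r$. Quasimonotonicity gives $\ip{F(u_j)}{u_j-u'}\ge0$ for these $u'$, that is,
\[
r\|F(u_j)\|\le\ip{F(u_j)}{u_j-u}.
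\]
By \eqref{lims} and \textbf{(C3)}, $F(\bar x)=0$. Thus $\bar x\in A$.

The trajectory lies in a closed separable subspace, on whose bounded sets the weak topology is metrizable. By \textbf{(C4)}, this subspace contains at most countably many points of $A$. So the set of weak cluster points is countable. It is also a decreasing intersection of weakly compact connected sets, namely the weak closures of $w([t,\infty))$. It is therefore a connected countable metric space, hence a single point. This point lies in $\Omega_D\cup A\subset\Omega$.
\end{proof}

Combining Theorems \ref{thm:wp} and \ref{thm:conv} gives the following.

\begin{corollary}
Assume \textbf{(C1)}, \textbf{(C2)}, and hypothesis (i) or (ii) of Theorem \ref{thm:conv}. Let $x^0\in\Hs$. Each of the following systems has a unique global trajectory, and $w(t)$ converges weakly to a solution of $VI(F,K)$:
\begin{itemize}
\item[(a)] system \eqref{fbf} with the rule $\Lambda_\omega$, if $\int_0^1r\,\omega(r)^{-2}dr=\infty$;
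\item[(b)] system \eqref{gold} with the rule $\Lambda_\omega$, if $\int_0^1\omega(r)^{-1}dr=\infty$;
\item[(c)] system \eqref{delay} with any delay $\delta>0$ and the rule $\Lambda_A$, with no condition on $\omega$ and no knowledge of it.
\end{itemize}
If $\dim\Hs<\infty$, then \eqref{fbf} and \eqref{gold} with the rule $\Lambda_\omega$ have global trajectories for every $\omega$, and all of them converge to solutions.
\end{corollary}

\section{Conclusion}

Uniform continuity does not make the FBF differential equation well posed, even for the gradient of a strongly convex function. The exact condition is \eqref{I} with $\beta=1$. It is stronger than Osgood's condition because the correction step composes the operator with itself. Averaging over the past weakens the condition, and only a delay removes it. Under the hypotheses of Theorem \ref{thm:conv}, every global trajectory converges weakly, whatever the kernel.

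Two questions remain open.

(i) Our set of initial points without a local solution is dense but has empty interior. Can such a set have interior points for every modulus with $I_\beta(\omega)<\infty$?

(ii) The rule $\Lambda_\omega$ requires a known modulus, while $\Lambda_A$ is discontinuous. Is there a rule that uses no modulus and makes \eqref{fbf} both well posed and convergent whenever $I_1(\omega)=\infty$?

\end{document}
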